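# An outer approximation method for Lipschitz optimization with evaluation bounds polynomial in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an outer approximation method for minimizing a function with known Euclidean Lipschitz constant $L$ over a known compact connected set in $\mathbb R^n$. The method is globally convergent. We compare its number of function evaluations with the size $N$ of the smallest $\varepsilon$-optimality certificate that is valid for the larger constant $\kappa L$. A certified error $O(\varepsilon)$ is reached after $O(n^2N)$ evaluations if $\kappa>\sqrt5$, and after $O(n^2N^{p})$ evaluations if $\kappa>\sqrt2$ and $p>2+2/(\kappa^2-2)$. The constants do not depend on $n$, and arithmetic work is not counted. For deterministic methods, $\sqrt5$ is the exact threshold for bounds linear in $N$ and polynomial in $n$ on connected sets. The threshold $\sqrt2$ for polynomial bounds, and the order of $p$ near it, are optimal already on convex sets.

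**Keywords:** Global Optimization, Lipschitz Optimization, Outer Approximation Method, Oracle Complexity.

## 1 Introduction

We study the Lipschitz optimization problem (LOP), in which a Lipschitz function is minimized over a compact set. For convex feasible sets, Yamada, Tanaka and Tanino [13] built an algorithm on the outer approximation method of Thach and Tuy [12]. Their main theorem states that all accumulation points of the provisional solutions are globally optimal. It gives no bound on the number of evaluations.

Such bounds are known for other methods. In one variable, Hansen, Jaumard and Lu [7] showed that Piyavskii's algorithm [11] is within a constant factor of the smallest certificate. In several variables, Bouttier et al. [5] and Bachoc, Cesari and Gerchinovitz [2] obtained bounds by sums of packing numbers. These bounds are nearly optimal in fixed dimension when $L$ exceeds the true Lipschitz constant [2]. Zhao [14] removed the remaining logarithm from the lower bound, and noted that the upper and lower bounds still differ by a factor exponential in the dimension.

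We ask when this exponential factor can be avoided. The answer depends on the margin $\kappa$ that the competing certificate is required to have. We keep the objective cuts of [12, 13] and change the choice of trial points. The resulting method has the convergence property of [13] on every compact connected feasible set, and it satisfies the two bounds in the abstract. For $\kappa>\sqrt5$, our bound has at most the order of those in [2, 5] in each fixed dimension, and it can be exponentially smaller as the dimension grows. To our knowledge, neither these bounds nor the thresholds $\sqrt2$ and $\sqrt5$ have appeared before.

Section 2 states the problem and defines the certificates. Section 3 presents the algorithm and proves the main result, Theorem 3.2. Section 4 contains the lower bounds.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The closed ball with centre $x$ and radius $R$ is $B(x,R)$; it is empty if $R<0$. The convex hull of $S$ is $\operatorname{co}S$, and $|S|$ is its cardinality. A set is *$\eta$-separated* if its mutual distances exceed $\eta$. By comparison of volumes, a ball of radius $R$ in $\mathbb R^n$ contains at most $(1+2R/\eta)^n$ points of such a set.

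## 2 A Lipschitz Optimization Problem

The problem is
$$\text{(LOP)}\qquad \text{minimize } f(x)\quad\text{subject to } x\in D,$$
under the following assumptions.

**(A1)** $D\subset\mathbb R^n$ is compact and connected, has diameter $d>0$, and lies in a compact convex set $X$. Both sets are known.

**(A2)** $f$ can be evaluated at any point of $X$, and is Lipschitz on $X$ with a known constant $L$.

The setting of [13] is included, with $D$ convex and $X$ a ball. Dividing $f$ by $L$, we assume $L=1$. Let $f^*$ be the optimal value.

After evaluations at $x^1,\dots,x^k$, put
$$F(y):=\max_i\{f(x^i)-\|y-x^i\|\}.$$
Then $F\le f$, and $F$ is itself a 1-Lipschitz function that agrees with the data. Hence $\min_DF$ is the best lower bound on $f^*$ that the data justify. It is at least $\gamma$ exactly when the balls $B(x^i,f(x^i)-\gamma)$ cover $D$.

For $\kappa\ge1$ and $\varepsilon>0$, let $N_\kappa(\varepsilon)$ be the least number of points $c^i\in X$ such that
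$$D\subset\bigcup_i B\Big(c^i,\frac{f(c^i)-f^*+\varepsilon}{\kappa}\Big). \tag{1}$$
This is the number of evaluations needed to prove the lower bound $f^*-\varepsilon$ with the Lipschitz constant $\kappa$, when $f$ is known in advance. It is nondecreasing in $\kappa$.

The difficulty is that the points $c^i$ are unknown, and replacing one ball by slightly smaller balls can cost a factor exponential in $n$. We therefore work with a second set besides the uncovered part of $D$, namely the set of points that might still serve as centres in (1).

## 3 An Outer Approximation Method

Fix $\kappa_0>\sqrt2$ and $\delta>0$ with $\kappa:=\kappa_0+11\delta\le3$, and put
$$p:=\begin{cases}1,&\kappa_0\ge\sqrt5,\\ 2+2/(\kappa_0^2-2),&\kappa_0<\sqrt5.\end{cases}$$
In this section, constants in $O(\cdot)$ depend only on $\kappa_0$ and $\delta$.

### 3.1 Cutting Planes

An evaluation at $x$ yields two kinds of cuts. A large value shows that $f$ is large on a ball around $x$, so this ball can be removed from the search. A small value shows that no nearby point is the centre of a large ball in (1). The complement of an open ball becomes a half-space under the lifting $y\mapsto(y,\|y\|^2)$, so both are cutting planes of the type used in [12, 13]. It is simpler to describe them in $\mathbb R^n$.

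We look for a trial point at which either outcome gives a deep cut. This principle is familiar from learning with queries [8]. The lemmas below show that such a point exists in Euclidean space.

Let $U,C\subset\mathbb R^n$ be finite and nonempty, and suppose that a fraction at least $P>0$ of the pairs $(y,c)\in U\times C$ satisfy $\|y-c\|\le R$, where $R>0$. A random point of $U$ is *$\mu$-spread* if it takes each value with probability at most $1/(\mu|U|)$. The same definition applies to $C$.

**Lemma 3.1** *There are $x\in\operatorname{co}(U\cup C)$ and $(P/2)$-spread random points $y'\in U$, $c'\in C$ with $\mathbb E\|y'-x\|+\mathbb E\|c'-x\|\le\sqrt5\,R$.*

*Proof.* Let $R=1$, and join $y\in U$ to $c\in C$ when $\|y-c\|\le1$. Repeatedly delete a vertex of $U$ of degree less than $P|C|/2$, or a vertex of $C$ of degree less than $P|U|/2$. Fewer than $P|U||C|$ edges are lost, so some edges remain.

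Choose a remaining edge $(y,c)$ uniformly. Then choose a uniform remaining neighbour $y'$ of $c$ and a uniform remaining neighbour $c'$ of $y$. Put $x=(y+c)/2$. Given $c$, the points $y$ and $y'$ are independent and identically distributed, so $\mathbb E\langle y'-c,y-c\rangle\ge0$. Therefore
$$\mathbb E\|y'-x\|^2=\mathbb E\|y'-c\|^2+\tfrac14\mathbb E\|y-c\|^2-\mathbb E\langle y'-c,y-c\rangle\le\tfrac54 .$$
The same bound holds for $c'$. Hence $\mathbb E\|y'-x\|+\mathbb E\|c'-x\|\le\sqrt5$, and this also holds conditionally on some edge $(y,c)$. Given that edge, both points are $(P/2)$-spread. □

The next proof uses the second-order expansion by which hypercontractivity bounds maximal correlation (see [1]).

**Lemma 3.2** *If $\kappa_0<\sqrt5$, there are $x\in\operatorname{co}U$ and $P^p$-spread random points $y\in U$, $c\in C$ with $\mathbb E\|y-x\|+\mathbb E\|c-x\|\le\kappa_0R$.*

*Proof.* Let $R=1$, $r=1-2/\kappa_0^2$ and $b=1+r$, so that $b/r=p$. Let $\chi(y,c)$ be the indicator of $\|y-c\|\le1$, and write av for uniform averages. Choose $u\ge0$ on $U$ and $v\ge0$ on $C$ to maximize
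$$\Lambda=\operatorname{av}_{y,c}\chi(y,c)u(y)v(c)\quad\text{subject to}\quad\operatorname{av}u^b=\operatorname{av}v^b=1.$$
Constant functions show that $\Lambda\ge P$. The equality case of Hölder's inequality gives
$$\Lambda u(y)^r=\operatorname{av}_c\chi(y,c)v(c)\le1,$$
and likewise for $v$. Thus $u^b,v^b\le P^{-p}$.

Let $(y,c)$ have density $\chi uv/\Lambda$ with respect to the uniform distribution. Its marginal densities are $u^b$ and $v^b$, so both points are $P^p$-spread.

Let $\xi(y)$ and $\zeta(c)$ have mean zero. For small $t$, maximality of $(u,v)$ gives
$$\mathbb E(1+t\xi)(1+t\zeta)\le\big(\mathbb E(1+t\xi)^b\big)^{1/b}\big(\mathbb E(1+t\zeta)^b\big)^{1/b}.$$
Comparing the terms in $t^2$, we get $2\,\mathbb E\xi\zeta\le r(\mathbb E\xi^2+\mathbb E\zeta^2)$. Apply this to each coordinate of $y-\mathbb Ey$ and $c-\mathbb Ec$. With $V=\mathbb E\|y-\mathbb Ey\|^2+\mathbb E\|c-\mathbb Ec\|^2$, it follows that
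$$1\ge\mathbb E\|y-c\|^2\ge\|\mathbb Ey-\mathbb Ec\|^2+(1-r)V.$$
For $x=\mathbb Ey$ we conclude that
$$\mathbb E\|y-x\|^2+\mathbb E\|c-x\|^2=V+\|\mathbb Ey-\mathbb Ec\|^2\le\frac1{1-r}=\frac{\kappa_0^2}{2}.$$
The Cauchy–Schwarz inequality finishes the proof. □

**Lemma 3.3** *There are $x\in\operatorname{co}(U\cup C)$ and $h,q\ge0$ with $h+q=(\kappa_0+2\delta)R$ such that*
$$\min\Big\{\frac{|U\cap B(x,h)|}{|U|},\ \frac{|C\cap B(x,q)|}{|C|}\Big\}\ge\frac{\delta P^p}{6}. \tag{2}$$

*Proof.* Take $x$ and the random points from Lemma 3.1 or Lemma 3.2. They are $(P^p/2)$-spread. We can choose $h$ and $q$ to exceed the respective mean distances by at least $\delta R$. Since $h,q\le3R$, Markov's inequality shows that each random point lies in its ball with probability at least $\delta/3$. This gives (2). □

### 3.2 Formulation of the Algorithm

Put $\Gamma=1+6/\delta$, $K=2\Gamma^2$ and $Q=(1+48K/\delta)^n$. The function $F$ always includes all evaluations made so far. As in level methods [10], each iteration works with a target level $\gamma_j$, which here lies below the current lower bound $\beta_j$.

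**Algorithm COA** (outer approximation with candidates)

**Step 0.** Evaluate $f$ at some $w^1\in D$. Set $s_1=d$, $\gamma_1=f(w^1)-2d$, $\beta_1=\gamma_1+s_1$ and $j=1$.

**Step 1.** Set $D_j=\{y\in D:F(y)\le f(w^j)\}$ and $\eta=\delta s_j/4$. Choose maximal $\eta$-separated sets
$$U\subset D_j,\qquad Z\subset\{z\in X:\operatorname{dist}(z,D_j)\le3Ks_j\}.$$
The *radii* are the integer multiples of $\eta$ in $[s_j/4,4Ks_j]$. The *candidates* are the pairs $(z,R)$ with $z\in Z$ and $R$ a radius.

**Step 2.** For $t=2^{\lfloor\log_2Q\rfloor},\dots,4,2,1$, and for each radius $R$, repeat (a) and (b) as long as the set
$$C=\{z:(z,R)\text{ is a remaining candidate and }|U\cap B(z,R)|\ge t\}$$
is nonempty.

- (a) Choose $x\in X$ and $h,q\ge0$ with $h+q=(\kappa_0+2\delta)R$ that maximize the left side of (2). Evaluate $f(x)$.
- (b) If $f(x)\ge\gamma_j+h+2\delta R$, delete the points of $B(x,h)$ from $U$. Otherwise, discard the candidates $(z,R)$ with $z\in C\cap B(x,q)$.

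**Step 3.** Choose $y^j\in\arg\min_DF$, set $\beta_{j+1}=F(y^j)$, and then evaluate $f(y^j)$. Let $w^{j+1}$ be the better of $w^j$ and $y^j$. Set
$$s_{j+1}=(\beta_{j+1}-\gamma_j)/2,\qquad\gamma_{j+1}=\gamma_j+s_{j+1}.$$
Increase $j$ by one and return to Step 1.

The maximum in (a) is attained because the objective takes finitely many values. We always have $w^j\in D$ and $\beta_j\le f^*$, so $f(w^j)-\beta_j$ is a certified error bound and can serve as a stopping test. The sets $D_j$ decrease and contain all optimal solutions. The auxiliary problems in Steps 1–3 need no further values of $f$. They may be expensive, and we do not bound their cost.

### 3.3 Global Convergence

Call $B(c,(f(c)-\gamma_j)/\kappa)$, with $c\in X$, a *$j$-ball*. Let $m_j$ be the least number of $j$-balls that cover $D_j$.

**Lemma 3.4** *At the start of iteration $j$,*
$$s_j>0,\qquad F\ge\beta_j=\gamma_j+s_j\ \text{ on }D,\qquad f\le\gamma_j+Ks_j\ \text{ on }D_j. \tag{3}$$
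*The iteration makes $O(n^2m_j^p)$ evaluations, and*
$$f(w^{j+1})-\gamma_j\le2\Gamma s_{j+1}. \tag{4}$$

*Proof.* For $j=1$, (3) follows from Step 0. Assume (3) for $j$, and write $s,\gamma,m$ for $s_j,\gamma_j,m_j$. The $j$-balls centred in $D$ have radius at least $s/3$, so $m$ is finite.

If a $j$-ball $B(c,R_0)$ contains $y\in D_j$, then $(\kappa-1)R_0\le f(y)-\gamma\le(\kappa+1)R_0$. Hence
$$s/4\le R_0\le3Ks. \tag{5}$$
Choose $z\in Z$ with $\|z-c\|\le\eta$, and a radius $R\in[R_0+\eta,R_0+2\eta]$. Then $B(c,R_0)\subset B(z,R)$. Since $\eta\le\delta R$ and $\kappa\le3$,
$$f(z)\ge\gamma+\kappa R-7\eta\ge\gamma+(\kappa_0+4\delta)R.$$
A discarded candidate satisfies $f(z)\le f(x)+q<\gamma+(\kappa_0+4\delta)R$. Thus $D_j$ is covered by the balls of at most $m$ candidates that are never discarded.

A ball of radius $6Ks$ contains at most $Q$ points of an $\eta$-separated set. By (5), both $U$ and $Z$ therefore have at most $mQ$ points.

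When the work on a value $t$ begins, each remaining candidate ball contains fewer than $2t$ points of $U$. For the first $t$ this holds because $2t>Q$, and for later $t$ because the previous loops have ended. Hence $|U|\le2tm$. So Lemma 3.3 applies to $U$ and $C$ with $P=1/(2m)$, and each evaluation removes a fraction at least $\mu=\delta(2m)^{-p}/6$ of $U$ or of $C$.

For fixed $(t,R)$, neither set grows. After $\lceil\mu^{-1}\ln Q\rceil$ reductions a set has at most $m$ points, and $m$ further reductions empty it. The loop for $(t,R)$ thus makes $O(nm^p)$ evaluations. There are $O(n)$ values of $t$ and $O(1)$ radii, which gives the stated count.

After the loops for $t=1$, the set $U$ is empty. So every $y\in D_j$ is within $\eta$ of a deleted point. For the corresponding $x,h,R$ we have $\|y-x\|\le h+\delta R\le3R$, and therefore
$$F(y)\ge\gamma+\delta R,\qquad f(y)-F(y)\le2\|y-x\|\le6R.$$
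It follows that, from the end of Step 2 on,
$$f(y)-\gamma\le\Gamma\,(F(y)-\gamma)\qquad(y\in D_j). \tag{6}$$

Since $\beta_{j+1}\le f^*\le f(w^j)$, we have $y^j\in D_j$, and (6) gives (4). For $y\in D_{j+1}$, (6) and (4) give
$$f(y)-\gamma_{j+1}\le\Gamma\,(f(w^{j+1})-\gamma)\le Ks_{j+1}.$$
Finally, $\beta_{j+1}\ge\beta_j>\gamma$ gives $s_{j+1}>0$, and $F\ge\beta_{j+1}=\gamma_{j+1}+s_{j+1}$ on $D$. This proves (3) for $j+1$. □

Put $e_j=f^*-\gamma_j$. By (3), $s_j\le e_j$. By (4), $e_j\le2\Gamma s_{j+1}$. Since $e_{j+1}=e_j-s_{j+1}$, we obtain
$$e_1\le2d,\qquad e_{j+1}\le\Big(1-\frac1{2\Gamma}\Big)e_j,\qquad f(w^j)-\beta_j\le2\Gamma e_j. \tag{7}$$

**Theorem 3.1** *Under (A1) and (A2), each iteration of algorithm COA is finite, and both $\beta_j$ and $f(w^j)$ tend to $f^*$. All accumulation points of $\{w^j\}$ solve (LOP) globally.*

*Proof.* Lemma 3.4 gives finiteness, and (7) gives $f(w^j)-\beta_j\to0$. The assertions follow because $\beta_j\le f^*\le f(w^j)$, $D$ is closed and $f$ is continuous. □

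The next lemma is the only place where connectedness is used.

**Lemma 3.5** *For every $\varepsilon>0$, we have $\sum_{j:\,e_j\ge\varepsilon}m_j=O(N_\kappa(\varepsilon))$.*

*Proof.* Let $B(c^i,R_i)$, $i=1,\dots,N$, be a smallest cover (1). The $j$-ball centred at $c^i$ has radius $R_i+(e_j-\varepsilon)/\kappa$. Hence $m_j\le N$ whenever $e_j\ge\varepsilon$. By (7), only $O(1)$ indices satisfy $\varepsilon\le e_j<2\varepsilon$.

Now let $e=e_j\ge2\varepsilon$, so that this radius is at least $R_i+e/6$. Call $i$ *large* if $R_i\ge e/12$, and *small* otherwise. Keep those $j$-balls centred at $c^i$, with $i$ large, that meet $D_j$. By (5), they have $R_i\le3Ke$. In the part of $D_j$ that they leave uncovered, choose a maximal $(e/3)$-separated set $S$. The $j$-balls centred in $S$ have radius at least $e/3$, so they complete a cover of $D_j$.

For $y\in S$, the ball $B(y,e/12)$ meets $B(c^i,R_i)$ only if $i$ is small. Each small ball meets at most one of the balls $B(y,e/12)$, $y\in S$. Since $D$ is connected and $d\ge e/2$, the distance from $y$ takes every value in $[0,e/12]$ on $D$. The ball $B(c^i,R_i)$ accounts for an interval of distances of length at most $2R_i$. So the radii of the small balls meeting $B(y,e/12)$ add up to at least $e/24$. Consequently,
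$$m_j\le24\sum_{i:\,R_i\le3Ke_j}\frac{R_i}{e_j}.$$
For fixed $i$, (7) bounds the sum of $R_i/e_j$ over all $j$ with $R_i\le3Ke_j$ by $6K\Gamma$. □

**Theorem 3.2** *Assume (A1) and (A2). For every $\varepsilon>0$, algorithm COA reaches an index $j$ with*
$$\beta_j\ge f^*-\varepsilon,\qquad f(w^j)-\beta_j\le2\Gamma\varepsilon$$
*after $O\big(n^2N_\kappa(\varepsilon)^p\big)$ evaluations. The implied constant does not depend on $n$, $D$, $X$, $f$ or $\varepsilon$.*

*Proof.* Let $j$ be the first index with $e_j<\varepsilon$. The two inequalities follow from $\beta_j>\gamma_j$ and (7). By Lemma 3.4, the number of evaluations is at most $1+O(n^2\sum_{i<j}m_i^p)$. Since $p\ge1$, Lemma 3.5 gives the result. □

**Corollary 3.1** *Assume (A1) and (A2). With suitable parameters, algorithm COA establishes the lower bound $f^*-\varepsilon$ and a certified error $O(\varepsilon)$ within*

1. *$O(n^2N_\kappa(\varepsilon))$ evaluations, for any given $\kappa>\sqrt5$;*
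2. *$O(n^2N_\kappa(\varepsilon)^{p'})$ evaluations, for any given $\kappa\in(\sqrt2,\sqrt5\,]$ and $p'>2+2/(\kappa^2-2)$.*

*The constants depend only on $\kappa$ and $p'$.*

*Proof.* By monotonicity we may assume $\kappa\le3$. Take $\kappa_0=\sqrt5$ in the first case. In the second case, take $\kappa_0$ slightly below $\kappa$. □

**Remark 3.1** The bounds in [2, 5] are multiples of a sum $S(\varepsilon)$ defined as follows. Split $D$ into the layer $\{f-f^*\le\varepsilon\}$, with scale $\varepsilon$, and dyadic layers $\{a<f-f^*\le a'\}$, with scale $a\ge\varepsilon$. Then add up the packing numbers of the layers at their scales.

The part of a layer within a ball of radius $a$ is covered by $7^n$ balls of radius $a/3$ centred in the layer. Hence $N_\kappa(\varepsilon)\le7^nS(\varepsilon)$ for $\kappa\le3$. In the same way, $N_\kappa(\varepsilon/(2\Gamma))\le(1+12\Gamma)^nS(\varepsilon)$. So in fixed dimension, Corollary 3.1(1) recovers the known order for certified error $\varepsilon$. Remark 4.1 gives convex problems on which it is exponentially better.

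## 4 Optimality of the Thresholds

A *deterministic method* chooses each trial point from $D$, $X$ and the previous values of $f$. In this section it may evaluate $f$ anywhere in $\mathbb R^n$. Its lower bound is $\min_DF$. We put $\nu=n-1$.

### 4.1 A Family of Problems

Let $A\ge1$ and $H=6A$. Let $E\subset B(0,A)\subset\mathbb R^\nu$ be compact and nonempty, and let $\varphi:\mathbb R^\nu\to[1/2,3]$ be 1-Lipschitz. Define
$$D(E)=(E\times[0,H])\cup\{(x,t):H\le t\le2H,\ \|x\|\le(2H-t)/6\},$$
$$f(x,t)=\min\{\max\{\varphi(x),t\},\,2H-t\}.$$
We take $D=D(E)$ and $X=D(B(0,A))$. The set $X$ is convex, $D$ is connected, and $f$ is 1-Lipschitz. On the cylinder $f\ge\varphi$, and on the cone $f=2H-t$. Thus $f^*=0$.

**Lemma 4.1** *(a) Let $1\le\kappa<\kappa'\le3$. If $E$ is covered by $m$ balls $B(c,\varphi(c)/\kappa')$ with $\|c\|\le A$, then*
$$N_\kappa(\varepsilon)\le M\big(m+\ln(1/\varepsilon)\big)\qquad(0<\varepsilon\le1/2), \tag{8}$$
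*where $M$ depends only on $A,\kappa,\kappa'$.*

*(b) Let $0<\varepsilon_0\le1/(10H)$. If the trial points $(x^i,t_i)$ give the lower bound $-\varepsilon_0$, then the balls $B(x^i,\varphi(x^i)+\varepsilon_0)$ cover $E$.*

*Proof.* (a) To cover the cylinder, use the centres $(c,t)$, where $t$ runs through $[0,H]$ in steps of $\frac12(1/\kappa-1/\kappa')$. On the cone, the ball of radius $u/3$ around $(0,2H-u)$ contains all points with $5u/6\le2H-t\le u$. The ball of radius $\varepsilon/3$ around the apex contains all points with $2H-t\le\varepsilon/4$. So $O(\ln(H/\varepsilon))$ balls of the form in (1) cover the cone.

(b) The balls of radius $f(x^i,t_i)+\varepsilon_0$ around the trial points cover $E\times\{0\}$. If $t_i\le\varphi(x^i)$, this radius is at most $\varphi(x^i)+\varepsilon_0$. Otherwise $f(x^i,t_i)\le\min\{t_i,H\}$. The section of the ball by $\{t=0\}$ is then empty or has radius at most $(2H\varepsilon_0+\varepsilon_0^2)^{1/2}\le1/2\le\varphi(x^i)$. □

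**Remark 4.1** Take $A=1$, $E=B(0,1)$ and $\varphi(x)=\max\{1/2,\,2.3-\|x\|\}$. Then (8) holds with $m=1$ for $\sqrt5<\kappa<2.3$. So algorithm COA needs $O(n^2\ln(1/\varepsilon))$ evaluations on this convex problem. On the other hand, $f=1.3$ on the unit sphere of $E\times\{0\}$. Since $1.3<\sqrt2$, this sphere has a $1.3$-separated subset of size exponential in $n$. Hence $S(\varepsilon)$ is exponential in $n$ for all $\varepsilon\le1/2$.

### 4.2 A Configuration for the Threshold $\sqrt5$

We use two published results.

- **Reed–Muller testing** [4, Theorem 1]. There is an absolute constant $\varepsilon_1>0$ with the following property. Let $0\le r<l$, and let $g:\mathbb F_2^l\to\mathbb F_2$ have relative Hamming distance $\lambda$ from the polynomials of degree at most $r$. Then the sum of $g$ over a uniformly random affine subspace of dimension $r+1$ equals $1$ with probability at least $\min\{2^r\lambda,\varepsilon_1\}$.
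- **The Johnson–Lindenstrauss lemma** [9]. For $0<\sigma<1$, any $W\ge2$ points of a Euclidean space can be mapped to a space of dimension $O(\sigma^{-2}\ln W)$ so that each squared distance is multiplied by a factor in $[1-\sigma,1]$.

The Cayley graph and the embedding used below come from [3, 6]. We pass to an unbalanced subgraph.

**Lemma 4.2** *For each $\theta\in(1/2,1)$ there are constants $k,s,A,M_0$ with the following property. Let $l$ be a sufficiently large even integer, let $\Delta=2^l$, and let $\nu\ge M_0(l+1)^s$. Then there is a bipartite graph on finite sets $Y,C\subset B(0,A)\subset\mathbb R^\nu$ such that:*

1. *points of $Y$ have degree $\Delta$, points of $C$ have degree $\sqrt\Delta$, and adjacent points are at distance at most $1$;*
2. *the distances $d_Y(x)$ and $d_C(x)$ from any $x\in\mathbb R^\nu$ to its $k$-th nearest points in $Y$ and in $C$ satisfy $d_Y(x)\ge\sqrt\theta$ and $d_Y(x)+d_C(x)\ge\sqrt{5\theta}$.*

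*Proof.* Choose $s\ge3$ and $k>9$ so that $\sigma=2^{-s}$ satisfies
$$3\sigma\le\varepsilon_1,\qquad(1-5\sigma)(1-3/\sqrt k)\ge\theta.$$
Let $V$ be the space of functions $\mathbb F_2^l\to\mathbb F_2$ modulo the polynomials of degree at most $l-s-1$. Then $\dim V=\sum_{i\le s}\binom li\le(l+1)^s$. For $g\in V$, let $|g|$ be the least Hamming weight of a representative.

The sum of $g$ over an affine subspace of dimension $l-s$ does not depend on the representative. Let $\sigma\,\omega(g)$ be the probability that this sum is $1$ for a random such subspace. The subspace contains a given point with probability $\sigma$, and two given points with probability at most $\sigma^2$. Hence
$$|g|\big(1-(|g|-1)\sigma\big)\le\omega(g)\le\min\{|g|,1/\sigma\}.$$
For $|g|\ge6$, the testing theorem gives $\omega(g)\ge\min\{|g|/2,\varepsilon_1/\sigma\}\ge3$. So $\omega(g)\ge(1-4\sigma)\min\{|g|,3\}$ for all $g$.

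Associate with $g$ the $0$–$1$ vector of all its subspace sums. After scaling, the squared distance between the vectors of $g$ and $g'$ is $\omega(g+g')$. By the Johnson–Lindenstrauss lemma, we may therefore regard $V$ as a subset of $\mathbb R^\nu$ whose Euclidean distances satisfy
$$(1-5\sigma)\min\{|g+g'|,3\}\le\operatorname{dist}(g,g')^2\le\min\{|g+g'|,1/\sigma\}. \tag{9}$$
After a translation, $V\subset B(0,A)$ with $A=\sigma^{-1/2}$.

The parity $\sum_zg(z)$ and the moment $\sum_zg(z)z\in\mathbb F_2^l$ are well defined on $V$. Let $C$ consist of the odd elements. Let $Y$ consist of the even elements whose moment lies in a fixed subspace of dimension $l/2$. Join $y\in Y$ to $y+\mathbf 1_z$ for each $z\in\mathbb F_2^l$, where $\mathbf 1_z$ is the indicator of $z$. These neighbours have different moments, and assertion 1 follows.

A nonzero polynomial of degree at most $l-s-1$ has weight at least $2^{s+1}>4$. So a nonzero element of $V$ equals $\mathbf 1_z+\mathbf 1_{z'}$ for at most one pair $\{z,z'\}$. Two points of $Y$ thus have at most two common neighbours. In a subgraph with $k$ vertices on each side, the degrees $n_c$ on the side of $C$ satisfy $\sum n_c(n_c-1)\le2k^2$. By the Cauchy–Schwarz inequality, the subgraph has at most $3k^{3/2}$ edges.

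Fix $x$, and let $y$ and $c$ be independent and uniform on its $k$ nearest points in $Y$ and $C$. Distinct elements of the same parity have $|g+g'|\ge2$, and nonadjacent elements of $Y$ and $C$ have $|g+g'|\ge3$. By (9),
$$\mathbb E\|y-\mathbb Ey\|^2\ge\theta,\qquad\mathbb E\|c-\mathbb Ec\|^2\ge\theta,\qquad\mathbb E\|y-c\|^2\ge3\theta.$$
We can therefore write $d_Y(x)^2=\theta+a^2$ and $d_C(x)^2=\theta+b^2$, with $a\ge\|\mathbb Ey-x\|$ and $b\ge\|\mathbb Ec-x\|$. Expanding $\|y-c\|^2$ around $x$ gives $3\theta\le2\theta+(a+b)^2$. Hence
$$d_Y(x)+d_C(x)\ge\sqrt{4\theta+(a+b)^2}\ge\sqrt{5\theta}.\qquad\square$$

### 4.3 Lower Bounds

**Theorem 4.1** *In each case below there are constants $\varepsilon_0,\tau,M>0$, independent of $n$, with the following property. For every deterministic method and all large $n$, there are integers $m,T$ and a problem satisfying (A1), (A2), $f^*=0$ and (8), on which the lower bound of the method is less than $-\varepsilon_0$ after $T$ evaluations. Moreover:*

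1. *if $1\le\kappa<\sqrt2$, then $D$ is convex, $m=2$ and $T\ge\exp(\tau n)$;*
2. *if $\sqrt2\le\kappa<3/2$ and $0<p'<\frac1{2(\kappa^2-2)}-1$ (any $p'>0$ when $\kappa=\sqrt2$), then $D$ is convex, $m\ge\exp(\tau n)$ and $T\ge m^{p'}$;*
3. *if $1\le\kappa<\sqrt5$, then $T\ge m\exp(n^\tau)$, with $D$ connected but not necessarily convex.*

*Proof.* We use the problems of Section 4.1, always with $\varepsilon_0\le1/(10H)$.

*Cases 1 and 2.* Let $A=1$, $E=B(0,1)$ and $h\in[1/2,1)$. Let $c^1,\dots,c^m$ be random points, each uniform in $E$, and put
$$\varphi(x)=\max\{h,\ \max_i(2h-\|x-c^i\|)\},\qquad T=\big\lfloor(h+\varepsilon_0)^{-\nu}/(4m)\big\rfloor.$$
Run the method for $T$ evaluations with the constant function $h$ in place of $\varphi$. With probability at least $1-Tmh^\nu\ge3/4$, no projected trial point is within distance $h$ of any $c^i$. The run with $\varphi$ is then the same. By volume, $T$ balls of radius $h+\varepsilon_0$ do not cover $E$. So by Lemma 4.1(b), the lower bound is less than $-\varepsilon_0$.

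By Lemma 4.1(a), it remains to arrange that the balls $B(c^i,2h/\kappa')$ cover $E$ with probability at least $1/2$, for some fixed $\kappa'>\kappa$.

In case 1, take $\kappa'\in(\kappa,\sqrt2)$, $h=\kappa'/\sqrt2$, $c^2=-c^1$ and $\varepsilon_0<1-h$. The two balls of radius $\sqrt2$ always cover $E$, and $T$ is exponential in $n$.

In case 2, choose $a\in(\kappa^2/2-1,\,1/8]$ with $p'<1/(4a)-1$. Put
$$h^2=(1+a)(1-2a),\qquad R^2=2(1-2a).$$
Then $2h/R=\sqrt{2(1+a)}>\kappa$. Fix $\zeta>0$ with $\kappa':=2h/(R+\zeta)>\kappa$.

Let $y=\lambda u$, where $\|u\|=1$ and $0\le\lambda\le1$. The set $E\cap B(y,R)$ contains the cone with apex $u$ and base $\{x\in E:\langle x,u\rangle=2a\}$. This cone occupies a fraction at least $(1-4a^2)^{\nu/2}/(3\nu)$ of $E$. Take
$$m=\big\lceil\nu^3(1-4a^2)^{-\nu/2}\big\rceil$$
independent centres. The balls $B(c^i,R)$ fail to cover a fixed maximal $\zeta$-separated subset of $E$ with probability at most $(1+2/\zeta)^\nu\exp(-\nu^2/3)$, which tends to zero. When they cover it, the balls $B(c^i,R+\zeta)$ cover $E$.

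Finally,
$$\frac{\ln h^{-2}}{\ln(1-4a^2)^{-1}}\ge\frac{(a+2a^2)(1-4a^2)}{4a^2}\ge\frac1{4a}.$$
For small $\varepsilon_0$, the limit of $\ln T/\ln m$ therefore exceeds $p'$.

*Case 3.* Choose $\theta\in(1/2,1)$ and $\kappa'$ with $\kappa<\kappa'<\sqrt{5\theta}$. Apply Lemma 4.2 with the largest admissible even $l$, which has order $n^{1/s}$, and take $E=Y$. The function
$$\varphi_0(x)=\max\{1/2,\ \kappa'-d_C(x)\}$$
is 1-Lipschitz. If $\varepsilon_0<\min\{\sqrt\theta-1/2,\ \sqrt{5\theta}-\kappa'\}$, then $\varphi_0+\varepsilon_0<d_Y$. So each ball $B(x,\varphi_0(x)+\varepsilon_0)$ contains fewer than $k$ points of $Y$.

Run the method with $\varphi_0$ for $T=\lfloor|Y|/k\rfloor$ evaluations, and let $x^i$ be the projected trial points. By Lemma 4.1(b), its lower bound is less than $-\varepsilon_0$.

Mark $c\in C$ if $\|c-x^i\|<d_C(x^i)$ for some $i$. At most $|Y|$ points are marked, and they lie on at most $|Y|\sqrt\Delta$ edges. So at most $2|Y|/\sqrt\Delta$ points of $Y$ have more than $\Delta/2$ marked neighbours.

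Select each unmarked point of $C$ independently with probability $(\ln\Delta)/\Delta$. Since $|C|=\sqrt\Delta\,|Y|$, the expected number selected is at most $|Y|(\ln\Delta)/\sqrt\Delta$. A point of $Y$ with at least $\Delta/2$ unmarked neighbours has no selected neighbour with probability at most $1/\sqrt\Delta$. Hence there is a set $C^*$ of unmarked points such that, with $Y^*$ the set of points of $Y$ having no neighbour in $C^*$,
$$m:=|C^*|+|Y^*|\le\frac{(3+\ln\Delta)\,|Y|}{\sqrt\Delta}.$$

Define
$$\varphi(x)=\max\{\varphi_0(x),\ \max_{c\in C^*}(\kappa'-\|x-c\|)\}.$$
Since the points of $C^*$ are unmarked, $\varphi(x^i)=\varphi_0(x^i)$ for all $i$. The run with $\varphi$ is therefore the same. The balls $B(c,\varphi(c)/\kappa')$ with $c\in C^*\cup Y^*$ cover $Y$, because those centred in $C^*$ have radius at least $1$. Thus (8) holds. Finally,
$$\frac Tm\ge\frac{\sqrt\Delta}{2k(3+\ln\Delta)}\ge\exp(n^\tau)$$
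for any fixed $\tau<1/s$ and all large $n$. □

Since (8) holds for all small $\varepsilon$, a constant loss of accuracy does not evade these bounds. Suppose that a deterministic method always reaches the lower bound $f^*-M'\varepsilon$, for a constant $M'$, within $\operatorname{poly}(n)\,N_\kappa(\varepsilon)^{p'}$ evaluations. Apply Theorem 4.1 with a fixed $\varepsilon\le\min\{1/2,\varepsilon_0/M'\}$. Even if the guarantee is required only on convex sets, we must have $\kappa>\sqrt2$, and $p'\ge\frac1{2(\kappa^2-2)}-1$ when $\kappa<3/2$. If it holds on all compact connected sets with $p'=1$, we must have $\kappa\ge\sqrt5$.

## 5 Conclusions

We have strengthened the convergence theorem of [13] by an outer approximation method that cuts both the feasible set and a set of candidate certificates. On compact connected sets, its number of evaluations is $O(n^2)$ times a power of the size of the smallest certificate with margin $\kappa>\sqrt2$. The power is one when $\kappa>\sqrt5$. For deterministic methods neither threshold can be lowered, and as $\kappa$ decreases to $\sqrt2$ the exponent is optimal up to a factor tending to four.

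Our example for the threshold $\sqrt5$ is not convex. For convex sets we have shown only that the threshold for a linear bound lies in $[3/2,\sqrt5\,]$. Its exact value, the endpoint $\kappa=\sqrt5$, and the corresponding threshold for randomized methods are not settled here.

## References

[1] Ahlswede, R. and P. Gács, "Spreading of Sets in Product Spaces and Hypercontraction of the Markov Operator," *Annals of Probability*, 4 (1976), pp. 925–939.

[2] Bachoc, F., T. Cesari and S. Gerchinovitz, "Instance-Dependent Bounds for Zeroth-order Lipschitz Optimization with Error Certificates," *Advances in Neural Information Processing Systems*, 34 (2021); arXiv:2102.01977.

[3] Barak, B., P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer, "Making the Long Code Shorter," *SIAM Journal on Computing*, 44 (2015), pp. 1287–1324.

[4] Bhattacharyya, A., S. Kopparty, G. Schoenebeck, M. Sudan and D. Zuckerman, "Optimal Testing of Reed-Muller Codes," *Proceedings of FOCS* (2010); arXiv:0910.0641.

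[5] Bouttier, C., T. Cesari, M. Ducoffe and S. Gerchinovitz, "Regret Analysis of the Piyavskii-Shubert Algorithm for Global Lipschitz Optimization," arXiv:2002.02390 (2020).

[6] Gopalan, P., S. Vadhan and Y. Zhou, "Locally Testable Codes and Cayley Graphs," *Proceedings of ITCS* (2014), pp. 81–92.

[7] Hansen, P., B. Jaumard and S.-H. Lu, "On the Number of Iterations of Piyavskii's Global Optimization Algorithm," *Mathematics of Operations Research*, 16 (1991), pp. 334–350.

[8] Hegedűs, T., "Generalized Teaching Dimensions and the Query Complexity of Learning," *Proceedings of COLT* (1995), pp. 108–117.

[9] Johnson, W. B. and J. Lindenstrauss, "Extensions of Lipschitz Mappings into a Hilbert Space," *Contemporary Mathematics*, 26 (1984), pp. 189–206.

[10] Lemaréchal, C., A. Nemirovskii and Yu. Nesterov, "New Variants of Bundle Methods," *Mathematical Programming*, 69 (1995), pp. 111–147.

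[11] Piyavskii, S. A., "An Algorithm for Finding the Absolute Extremum of a Function," *USSR Computational Mathematics and Mathematical Physics*, 12 (1972), pp. 57–67.

[12] Thach, P. T. and H. Tuy, "Global Optimization under Lipschitzian Constraints," *Japan Journal of Applied Mathematics*, 4 (1987), pp. 205–217.

[13] Yamada, S., T. Tanaka and T. Tanino, "A Successive Approximation Method for Solving a Lipschitz Optimization Problem," *RIMS Kôkyûroku*, 1611 (2008), pp. 18–25.

[14] Zhao, R., "The Instance-Dependent Price of Certified Lipschitz Optimization," arXiv:2612.00986 (2026).
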